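# The Logarithm in GIANT's Local Sample Size Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** GIANT solves distributed ridge regression in logarithmically many rounds when each of $m$ workers holds $s\gtrsim\mu d\log(md)$ random samples, where $d$ is the dimension and $\mu$ the coherence. We determine how far this hypothesis can be weakened. Let $\theta=s/(\mu d)\ge1$, and let $\kappa$ be the condition number. We prove that every protocol, even with unlimited local computation and messages of nearly $d^2$ bits, needs $\tilde\Omega(\sqrt\kappa\,e^{-\alpha\theta})$ rounds, where $\alpha\to1$ as $\mu$ and $m$ grow. The bound holds in polynomial dimension. Conversely, a damped GIANT with enough workers needs only $\tilde O(1+\sqrt\kappa\,e^{-\theta/2})$ rounds. The threshold for fast convergence therefore lies between about $\frac12\mu d\log\kappa$ and $\mu d\log\kappa$ samples per worker. When $\kappa$ is a small power of $d$, no algorithm improves GIANT's hypothesis by more than a constant factor.

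## 1 Introduction

Distributed Newton-type methods spend local computation to save communication. GIANT [1] averages the Newton directions obtained from the workers' local Hessians. For ridge regression, its iteration count depends only logarithmically on the condition number, provided that each worker holds $s\gtrsim\mu d\log(md)$ samples.

The logarithm in this hypothesis makes every local Hessian a spectral approximation of the global one. That looks like more than is needed. With $s=10\mu d$, a worker misses only about an $e^{-10}$ fraction of the directions. Different workers miss different directions, and they can talk to each other. One might expect a better algorithm to repair the few omissions.

We show that they cannot be repaired cheaply. In our hard instance, every worker knows almost all rows of a common matrix, and the number of rounds is still polynomial in $\kappa$. Each additional $\mu d$ samples per worker buy only a constant factor.

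Section 1.1 reviews prior work, and Section 1.2 lists our contributions. Section 2 defines the model, Section 3 describes the algorithm and the hard instance, and Section 4 states the theorems. The appendices contain the proofs.

### 1.1 Related Work

**Algorithms.** Li, Wang and Zhang [2] replace $\mu d$ in GIANT's hypothesis by its ridge analogue, but keep the logarithm. The bias of inverted local Hessians is reduced in [3, 4] at sample sizes of at least $\mu d\log d$ under uniform sampling. Subedi et al. [5] study Gaussian sketches below the effective dimension and prove a limitation of shifted inverses. Cohen et al. [6] avoid the logarithmic oversampling factor by bounding inverse moments in expectation. Our upper bound is in their spirit. It combines the randomized Kaczmarz argument [7] with damping and preconditioned conjugate gradients (CG), as used in DiSCO [8].

**Lower bounds.** Arjevani and Shamir [9] prove multi-round bounds under a span assumption, for partitions that are not random. Without that assumption they treat one round, and they ask for multi-round bounds. Lee et al. [10] treat random partitions for a restricted class of first-order methods. The bounds in [11, 12] concern total bits, and those in [13, 14] concern matrix-vector queries. We know of no earlier polynomial round lower bound for general protocols when $s\gg\mu d$.

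Our proof borrows the Gaussian hard matrix from [13], the outline of pointer chasing from [15], and the final tridiagonal argument from [16]. It also uses Talagrand's transport inequality [17] and the role of Chebyshev polynomials as free Wick products [18].

**Table 1.** Rounds for ridge regression. Here $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

| Result | Local sample size | Rounds |
|---|---|---|
| Accelerated gradient descent [16] | any | $\tilde O(\sqrt\kappa)$ |
| GIANT [1] | $\Omega(\mu d\log(md))$ | $\tilde O(1)$ |
| Damped GIANT, many workers [this work] | $\theta\mu d$ | $\tilde O(1+\sqrt\kappa e^{-\theta/2})$ |
| All protocols [this work] | $\theta\mu d$ | $\tilde\Omega(\sqrt\kappa e^{-\alpha\theta})$ |

### 1.2 Contributions

- We prove a round lower bound for randomly partitioned, incoherent data that remains polynomial in $\kappa$ up to $s\approx\frac12\mu d\log\kappa$. It restricts only the length of the messages.
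- We show that $s=\mu d\log\kappa$ suffices when there are enough workers. This identifies the threshold within a factor of about two.
- We give a method for proving round lower bounds when the workers' inputs overlap almost entirely. Its errors do not compound from round to round, which allows polynomial dimension.

## 2 Problem Formulation

For $X\in\mathbb R^{n\times d}$ with rows $x_j^T$, $y\in\mathbb R^n$ and $\gamma\ge0$, let
$$f(w)=\tfrac1{2n}\|Xw-y\|^2+\tfrac\gamma2\|w\|^2,\qquad H=\tfrac1nX^TX+\gamma I,$$
and let $w^\star$ be the minimizer. The *coherence* of $X$ is $\frac nd\max_jx_j^T(X^TX)^{-1}x_j$. The class $\mathcal P(\mu,\kappa)$ consists of the problems with coherence at most $\mu$ and $\kappa^{-1}I\preceq H\preceq I$. A vector $\hat w$ has *accuracy* $\mathcal E$ if
$$f(\hat w)-f(w^\star)\le\mathcal E\,(f(0)-f(w^\star)).$$

The $n=ms$ samples are partitioned uniformly at random among $m$ workers, $s$ to each. Throughout,
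$$\theta=s/(\mu d)\ge1 .$$

In each round of a *protocol*, every worker broadcasts at most $b$ bits. Its message is any measurable function of its data, the earlier rounds, the partition and random coins. The output is a function of the messages, the partition and the coins. One round can simulate a Broadcast and a Reduce through a driver.

Norms without a subscript are Euclidean or spectral. Logarithms are natural.

## 3 Description of the Algorithm and the Hard Instance

### 3.1 Damped GIANT

Worker $i$ holds rows $X_i$ and has the local Hessian $\tilde H_i=\frac1sX_i^TX_i+\gamma I$. Set
$$\lambda=e^{-\theta}+\frac{\log n}m,\qquad Q=\frac1m\sum_{i=1}^m(\tilde H_i+\lambda I)^{-1}.$$
For $\lambda=0$, applying $Q$ to the gradient would give the GIANT direction. We run CG from zero with preconditioner $Q$. An iteration applies $H$ once and $Q$ once, so it takes two rounds with $d$ real numbers per message.

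### 3.2 The Hard Instance

Call a $d\times d$ matrix *standard* if its entries are independent $\mathcal N(0,1/d)$. Let $r=\lceil n/((\mu-3)d)\rceil$. Let $G\in\mathbb R^{n\times d}$ have $r$ rows equal to $\sqrt{n/r}\,e_j^T$ for each $j\le d$, and zero rows otherwise. Then $G^TG=nI$. Fix a unit vector $h$, and put
$$X=GZ+\sigma N,\qquad y=Gh,\qquad \gamma=\sigma^2=37/\kappa,\tag{1}$$
where $Z$ is standard and $N$ has independent $\mathcal N(0,1)$ entries.

The data set thus contains $r$ noisy copies of each row of $Z$. A worker misses about an $e^{-\theta}$ fraction of these rows. Minimizing $f$ amounts to approximately solving $Zw=h$.

## 4 Theoretical Analysis

### 4.1 Lower Bound for All Protocols

**Theorem 1.** There are absolute constants $A,c>0$ such that the following holds. Let $\mu\ge8$, $m\ge4$, and
$$M=\max\{A,\kappa n/d\},\qquad\alpha=\frac\mu{\mu-3}\cdot\frac m{m-2}.$$
Assume $d\ge M^A$ and $b\le d^2/M^A$. If a $T$-round protocol attains accuracy $\kappa^{-1/2}$ with probability at least $1/2$ on every problem in $\mathcal P(\mu,\kappa)$, then
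$$T+1\ \ge\ \frac{c\,\sqrt\kappa\;e^{-\alpha\theta}}{\log M}.$$

**Remark 1.** Ridge leverage scores never exceed ordinary ones. The hard problems therefore also lie in the class defined by the ridge parameter of [2].

### 4.2 Upper Bound

**Theorem 2.** Assume $m\ge96\,\theta\log n$. For every problem in $\mathcal P(\mu,\kappa)$, with probability at least $1-1/n$,
$$\frac1{1+\lambda\kappa}H^{-1}\preceq Q\preceq9\theta H^{-1}.$$
On this event, damped GIANT attains accuracy $\mathcal E$ in $O\big(\sqrt{\theta(1+\lambda\kappa)}\,\log(2/\mathcal E)\big)$ rounds.

**Corollary 3 (The threshold).** Fix $\xi\in(0,\frac12)$ and $\mu\ge10/\xi$. Let $d$ be large, $\log d\le\kappa\le d^{1/(10A)}$, and $m=\lceil\kappa^3\rceil$.

1. If $\mu d\le s\le(\frac12-\xi)\mu d\log\kappa$, every protocol with $d^{3/2}$-bit messages needs $\kappa^{\xi/2}$ rounds to attain accuracy $\kappa^{-1/2}$ with probability $1/2$.
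2. If $s=\lceil\mu d\log\kappa\rceil$, damped GIANT needs only $O(\sqrt{\log\kappa}\,\log(2/\mathcal E))$ rounds.

**Remark 2.** For $\kappa=d^{1/(10A)}$, we have $\log(md)=\Theta(\log\kappa)$. Part 1 then says that shrinking GIANT's sample size by a suitable constant factor forces $d^{\Omega(1)}$ rounds on every protocol. For smaller $\kappa$, part 2 shows that the correct logarithm is $\log\kappa$.

### 4.3 Workers with Overlapping Views

Theorem 1 rests on the following result.

**Theorem 4.** There are absolute constants $A,c>0$ such that the following holds. Let $M\ge\max\{A,m,T,1/\delta,1/\nu\}$, $d\ge M^A$ and $b\le d^2/M^A$. Let $Z,N_1,\dots,N_m$ be independent standard matrices. Worker $i$ receives $P_iZ+\nu N_i$, where $P_i$ is a fixed orthogonal projection of rank at most $(1-\delta)d$. For every fixed unit vector $h$, the output of every $T$-round protocol satisfies
$$\|Z\hat w-h\|+\frac{\|\hat w\|}M\ \ge\ c\sqrt{\frac{\delta}{(T+1)\log M}}$$
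with probability at least $0.9$.

**Remark 3.** The proof follows the Lanczos chain of $Z$ started at $h$. One worker can predict about $\delta^{-1}\log M$ steps of this chain. The difficulty is that the workers know almost the same things, so their messages could interact. A direct information bound loses a factor $\mathrm{poly}(M)$ in each round. We instead perturb the chain slightly in each round, so that its next vector is a sum of exactly Gaussian vectors. Each summand can then be tested against one worker at a time.

## 5 Conclusions and Future Work

In the parameter range above, the number of rounds decays as $\sqrt\kappa\,e^{-\Theta(s/\mu d)}$ until it becomes logarithmic. The coupon-collector factor in GIANT's hypothesis is thus a property of the problem.

Our bounds leave a factor of two in the exponent, and hence in the threshold. The lower bound also requires $\kappa$ and $n/d$ to be at most a small power of $d$, and it does not capture the factor $\log(1/\mathcal E)$. These points remain open.

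## A Proof of the Main Results

### A.1 Notation and Tools

Besides Gaussian integration by parts and the Gaussian Poincaré inequality, we use these facts.

- **(T1)** A $k\times l$ matrix with independent $\mathcal N(0,1)$ entries has norm above $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$ [19].
- **(T2)** Let $\pi$ have relative entropy $D$ with respect to a product of $\mathcal N(0,1/d)$ laws. The triangular (Knothe–Rosenblatt) map $\Psi$ sends $\pi$ to that product law, and $\mathbb E_\pi\|\Psi(g)-g\|^2\le2D/d$ [17]. Conditioning on a variable with at most $2^D$ values creates relative entropy at most $D$ on average.
- **(T3)** Suppose linear functionals of a centered Gaussian vector are measured adaptively. Given the outcomes, the vector is Gaussian, with no larger covariance. Take further functionals that, with all coefficients frozen, are uncorrelated with the measured ones. They keep their unconditional law and their covariances with all other functionals.
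- **(T4)** A Lipschitz function on $\mathbb R$ acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm.
- **(T5)** Let $d\times d$ matrices $0\preceq K_j\preceq\beta I$ have average $I$. The average over a uniform subset of size $k$ has an eigenvalue below $1-\xi$ with probability at most $de^{-\xi^2k/2\beta}$ [20].
- **(T6)** The projection of a fixed unit vector onto a uniform $d$-dimensional subspace of $\mathbb R^k$ has squared length above $2d/k$ with probability at most $e^{-d/7}$ [21].

In the proof of Theorem 4 and its lemmas, set
$$\epsilon=M^{-A/4},\qquad L=2\lceil A\delta^{-1}\log M\rceil+1\le M^4.$$
Then $d^{-1/2}$, $b/d^2$ and $(1-\delta)^{(L-1)/2}$ are all at most $\epsilon^2$.

We write $x\lesssim y$ if $x\le M^Cy$ for an absolute constant $C$ that **does not depend on $A$**. We write $\mathcal O(y)$ for an object of norm $\lesssim y$. The constant $A$ is chosen last, much larger than all these constants $C$.

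Let
$$W=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.$$
Vectors supported on the first or second block are called *left* or *right*, and are identified with vectors in $\mathbb R^d$. The vector $h$ is left and $\hat w$ is right. The matrix $Z$ and all noise matrices map right vectors to left vectors, and $P_i$ acts on left vectors.

### A.2 Analysis of Model Averaging

Lemma 5 bounds a damped inverse by a product of contractions. It is proved in Appendix B.

**Lemma 5.** Let $0\preceq K_1,\dots,K_s\preceq\beta I$ have average $\bar K$, and let $\Phi=(I-K_s/\beta)\cdots(I-K_1/\beta)$. For every $\lambda>0$,
$$(\bar K+\lambda I)^{-1}\preceq\tfrac s\beta I+\tfrac1\lambda\Phi^T\Phi .$$

### A.3 Analysis of Chebyshev Polynomials

Let $U_{-1}=0$, $U_0=1$ and $U_{j+1}(z)=zU_j(z)-U_{j-1}(z)$. Let $\bar U_j$ be $U_j$ with its argument clipped to $[-2-L^{-2},2+L^{-2}]$. We only use degrees $j\le2L$.

Substituting $|z|=2\cos\phi$ or $|z|=2\cosh\phi$ gives
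$$|U_j(z)|\le(j+1)\exp\big(j\sqrt{(|z|-2)_+}\big).$$
Together with Markov's inequality for derivatives of polynomials, this shows that $\bar U_j$ is bounded and Lipschitz, with constants $\lesssim1$.

By (T1), the moments of $\|U_j(W)\|$ of order at most eight are $\lesssim1$. Also, $U_j(W)=\bar U_j(W)$ except with probability $e^{-\sqrt d}$. The two therefore differ by $\mathcal O(1/d)$ in $L^2$. Lemma 6 is proved in Appendix C.

**Lemma 6.** (a) For a fixed matrix $E$ with $\|E\|\le1$ and $1\le j\le2L$, we have $\frac1d\operatorname{tr}(EU_j(W))=\mathcal O(1/d)$ in $L^2$.

(b) For a fixed orthogonal projection $P$ of rank at most $(1-\delta)d$,
$$\mathbb E\,\big\|\mathbb E[\bar U_L(W)\mid PZ]\big\|_F^2\lesssim\epsilon^2d .$$

### A.4 Analysis of an Augmented Protocol

Fix the coins of the protocol in Theorem 4. We add messages that serve only the analysis. The original messages and output do not change.

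Let $\tau=\nu/\sqrt{T+2}$. Split worker $i$'s noise into independent standard *layers* $N_i^1,\dots,N_i^{T+1},N_i^*$, and put
$$Y_i^t=P_iZ+\tau\big(N_i^{t+1}+\dots+N_i^{T+1}+N_i^*\big),\qquad 0\le t\le T+1.$$
The original input is $Y_i^0$. For the added messages, the worker may also use the other $Y_i^t$. Let $\Lambda=\tau^{-2}\sum_iP_i$, so that $\|\Lambda\|\lesssim1$.

Let $[z]$ be the vector $z$ with each coordinate clipped to $[-d,d]$ and rounded to a multiple of $d^{-2}$. Define $z/\|z\|$ to be a fixed right unit vector when $z=0$.

A referee who knows $Z$ first posts $[Z^Th]$ on a public board. Let $p_1$ be its normalization, and let $S_1=\operatorname{span}(h)$. Stages $t=1,\dots,T+1$ follow. At the start of stage $t$, the board $\Gamma_t$ determines a right unit vector $p_t$ and a subspace $S_t$ spanned by left and right vectors. Let $\Pi_t$ and $\Pi_t'$ project onto $S_t^\perp$ and $(S_t+\mathbb Rp_t)^\perp$, and set
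$$q_t=\Pi_tp_t,\qquad W_t=\Pi_t'W\Pi_t'.$$

The stage has two steps.

1. Consider the conditional law of $N_i^t$ given $Z$, $\Gamma_t$ and worker $i$'s later layers. Let $\tilde N_i^t$ be the image of $N_i^t$ under the map (T2) for this law. Worker $i$ posts its original round-$t$ message, if $t\le T$, together with
$$c_i=[\tilde N_i^tp_t-N_i^tq_t].$$
2. The referee posts
$$z_0=\Big[\Pi_t\big(Zq_t+\tau^{-1}\textstyle\sum_iP_ic_i\big)\Big],\qquad z_{j+1}=[W_tz_j-z_{j-1}]\quad(0\le j<L),$$
where $z_{-1}=0$. Set $p_{t+1}=z_L/\|z_L\|$ and $S_{t+1}=S_t+\operatorname{span}(p_t,z_0,\dots,z_{L-1})$.

Since $L$ is odd, $p_{t+1}$ is a right vector. The whole board has $\lesssim b+d\log d\lesssim\epsilon^2d^2$ bits. Since $\dim S_t\lesssim1$,
$$\|W_t-W\|_F\lesssim\|Z\|.\tag{2}$$

Define the unrounded version of $z_0$,
$$v_t=\Pi_t\Big(Zq_t+\tau^{-1}\sum_iP_i(\tilde N_i^tp_t-N_i^tq_t)\Big),$$
and the error terms
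$$\Delta_i^t=\tilde N_i^t-N_i^t,\qquad\varrho_t=\max_i\|\Delta_i^tp_t\|,\qquad a_t=\|p_t-q_t\|.$$

Let $\mathcal G$ be the event that $\|Z\|\le2+L^{-2}$ and that all $N_i^t$ and $\tilde N_i^t$ have norm at most $3$. The next three lemmas are proved in Appendices D, E and F.

**Lemma 7 (Structure).** For each $t\le T+1$, with $\Gamma_0$ empty:

1. Given $(Z,\Gamma_t)$, the workers' collections of layers are independent. The law of worker $i$'s collection depends on $Z$ only through $P_iZ$.
2. $\Delta_i^t$ is a function of $\Gamma_{t-1}$ and $Y_i^0,\dots,Y_i^t$, and $\mathbb E\|\Delta_i^t\|_F^2\lesssim\epsilon^2d$.
3. Given $(Z,\Gamma_t)$, each of $\tilde N_i^t$ and $(N_i^*-N_i^t)/\sqrt2$ is standard.
4. $\Gamma_t$ is determined by the $Y_i^{t'}$ with $t'<t$ and by adaptively chosen products $Wu$ with $u\in S_t$.

**Lemma 8 (Unpredictability).** Let $B$ be a matrix acting on right vectors. Suppose $B$ is a function of $\Gamma_t$ and $Y_i^0,\dots,Y_i^{T+1}$ for a single worker $i$, with $\|B\|\le6$ and $\mathbb E\|B\|_F^2\lesssim\epsilon^2d$. Then
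$$\mathbb E\|B\,\bar U_L(W_t)v_t\|^2\lesssim\epsilon^2.$$

**Lemma 9 (Orthogonality).** For $0\le k\le2L$ there is a variable $\chi_{t,k}\ge0$ with $\mathbb E\chi_{t,k}^2\lesssim\epsilon^2$ such that, on $\mathcal G$,
$$\big|\langle v_t,U_k(W_t)v_t\rangle-\mathbf 1_{k=0}\big|\lesssim\chi_{t,k}+\varrho_t+a_t^2 .$$

Two features prevent errors from compounding. The bound in Lemma 8 does not involve earlier errors, and $a_t$ enters Lemma 9 only through its square.

### A.5 Completing the Proofs

**Proof of Theorem 4.**

*Step 1: a good event.* For $t\le T$, apply Lemma 8 to $B=\Delta_i^{t+1}\mathbf 1\{\|\Delta_i^{t+1}\|\le6\}$. This is allowed by Lemma 7(2). For $t=T+1$, apply it to $B=\hat w^T/\|\hat w\|$, which is determined by $\Gamma_{T+1}$.

By (T1), Markov's inequality and a union bound over $\lesssim1$ variables, there is a number $\eta$ with $\epsilon\le\eta\lesssim\epsilon$ for which the following holds with probability $0.9$. The event $\mathcal G$ occurs, and all of
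$$\|B\,U_L(W_t)v_t\|,\qquad\chi_{t,k},\qquad\big|\|Z^Th\|-1\big|$$
are at most $\eta$. We work on this event. No coordinate is clipped on it, and the recurrence gives, in stage $t$,
$$z_j=U_j(W_t)v_t+\mathcal O(1/d).\tag{3}$$

*Step 2: the errors stay small.* We show by induction that $\varrho_t\le3\eta$ and $a_t^2\le\eta$. Both vanish for $t=1$. Assume the bounds at stage $t$.

For $j\le l$ we have $U_jU_l=U_{l-j}+U_{l-j+2}+\dots+U_{l+j}$. By Lemma 9 and (3), the Gram matrix of $z_0,\dots,z_L$ is therefore $I+\mathcal O(\eta)$. By (3), these vectors also lie within $\mathcal O(1/d)$ of $(S_t+\mathbb Rp_t)^\perp$. Hence the projection of $p_{t+1}$ onto $S_{t+1}$ has norm
$$a_{t+1}\lesssim\eta .$$
The implied constant does not depend on $t$, so $a_{t+1}^2\le\eta$ when $A$ is large.

Since $\|z_L\|\ge1/2$, Step 1 and (3) give $\|Bp_{t+1}\|\le3\eta$ for each matrix $B$ of stage $t$. For $t\le T$ this means $\varrho_{t+1}\le3\eta$, which completes the induction. For $t=T+1$ it gives
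$$|\langle p_{T+2},\hat w\rangle|\le3\eta\|\hat w\|.\tag{4}$$

*Step 3: the chain is nearly tridiagonal.* List $u_0=h$, $u_1=p_1$, and then $z_0,\dots,z_{L-1},p_{t+1}$ for each stage in turn. The list alternates between left and right vectors. It ends at $u_J=p_{T+2}$, where $J=(T+1)(L+1)+1$. By Step 2, its Gram matrix is $I+\mathcal O(\eta)$.

For $j<J$ we have
$$Wu_j\in u_{j+1}+\operatorname{span}(u_0,\dots,u_j)+\mathcal O(\eta).\tag{5}$$
For $u_0$, this follows from Step 1. For the vectors $z_l$, it follows from their recurrence. For $p_t$, it follows from
$$\Pi_tZp_t=v_t+\mathcal O(\varrho_t+a_t).$$

For $l<j$, symmetry and (5) give
$$\langle u_l,Wu_j\rangle=\langle Wu_l,u_j\rangle=\mathbf 1_{l+1=j}+\mathcal O(\eta).$$
Also, $\langle u_j,Wu_j\rangle=0$. These inner products determine the coefficients in (5). With $u_{-1}=0$, we obtain
$$Wu_j=u_{j+1}+u_{j-1}+\mathcal O(\eta).$$

*Step 4: a test vector.* Let $\psi=u_0-u_2+u_4-\dots\pm u_{J-1}$. Then
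$$\|\psi\|\le\sqrt J,\qquad\langle\psi,h\rangle=1+\mathcal O(\eta),\qquad Z^T\psi=\pm u_J+\mathcal O(\eta).$$
By (4), for large $A$,
$$\sqrt J\,\|Z\hat w-h\|\ge\langle\psi,h-Z\hat w\rangle\ge\tfrac12-\|\hat w\|/M .$$
The theorem follows because $J=O((T+1)\delta^{-1}\log M)$. ∎

**Proof of Theorem 1.** Let $\delta=\frac14e^{-\alpha\theta}$. We may assume $1/\delta\le\sqrt\kappa$ and $T\le M$, since otherwise the claim holds for small $c$. In particular, $\sigma\le1$. Draw the problem from (1), independently of the partition.

*The problem is admissible.* By (T1), with probability $1-e^{-\Omega(d)}$ we have $\|Z\|\le3$ and $\|N\|\le3\sqrt n$. Then $\frac{37}\kappa I\preceq H\preceq37I$. Dividing $f$ by $37$ gives the required normalization and does not affect accuracy.

The column space of $X$ lies in the sum of the column spaces of $G$ and $N$. This sum is the column space of $G$ plus a uniform $d$-dimensional subspace of its orthogonal complement. By (T6), with probability $1-ne^{-d/7}$, every leverage score of $X$ is at most
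$$\frac1r+\frac{2d}{n-d}\le\frac{(\mu-3)d}n+\frac{3d}n=\frac{\mu d}n .$$

*Every worker misses many rows.* Note that $r\le n/d\le s$. A given worker receives no copy of a given row of $Z$ with probability
$$\pi=\prod_{j<r}\Big(1-\frac s{n-j}\Big)\ge\exp\Big(-\frac{rs}{n-r-s}\Big)\ge e^{-r/(m-2)}\ge e^{-\alpha\theta-1/2}\ge2\delta.$$
These events are negatively correlated across rows, so the number of missed rows has variance at most $\pi d$. By Chebyshev's inequality, all workers miss at least $\delta d$ rows with probability at least $1-2m/(\delta d)\ge0.99$.

*Reduction.* Fix such a partition. Let $G_i$ be worker $i$'s block of $G$, and let $P_i$ project onto its row space. Put $\nu=\sigma\sqrt{d/n}\ge1/M$. Then
$$G_i(P_iZ+\nu N_i)=G_iZ+\nu G_iN_i .$$
The columns of the last term are independent, with covariance $\nu^2G_iG_i^T/d\preceq\sigma^2I$. By adding private Gaussian noise, the worker can therefore generate its block of $X$. It also knows its labels $G_ih$. So Theorem 4 applies, and $1/M\le\sigma$.

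Since $G^TG=nI$, we have
$$\big|\,\|Xw-y\|/\sqrt n-\|Zw-h\|\,\big|\le3\sigma\|w\|.$$
Hence, for every $w$,
$$\tfrac1{50}\big(\|Zw-h\|+\sigma\|w\|\big)^2\le f(w)\le10\big(\|Zw-h\|^2+\sigma^2\|w\|^2\big).\tag{6}$$

*The optimal value is small.* The minimum of the right side of (6) is $10\sigma^2h^T(ZZ^T+\sigma^2I)^{-1}h$. Let $R=(Z^TZ+\sigma^2I)^{-1}$. Gaussian integration by parts gives
$$d\ \ge\ \mathbb E\operatorname{tr}(Z^TZR)=\tfrac1d\,\mathbb E\big[\sigma^2(\operatorname{tr}R)^2-\|ZR\|_F^2\big].$$
Since $\|ZR\|_F^2\le d/\sigma^2\le d^2$, we get $\mathbb E\operatorname{tr}R/d\le\sqrt2/\sigma$. By rotation invariance and Markov's inequality, the minimum is at most $1500\sigma$ with probability $0.99$.

*Conclusion.* With positive probability, the protocol succeeds, all the events above occur, and the conclusion of Theorem 4 holds. As $f(0)=1/2$, success gives $f(\hat w)\le1501\sigma$. Comparing with (6) and Theorem 4 yields
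$$\frac{\delta}{(T+1)\log M}=O(\sigma),$$
which is the claim. ∎

**Proof of Theorem 2.** The local Hessians average to $H$, and matrix inversion is operator convex. Hence
$$Q\succeq(H+\lambda I)^{-1}\succeq H^{-1}/(1+\lambda\kappa).$$

For the other side, let $K_j=H^{-1/2}(x_jx_j^T+\gamma I)H^{-1/2}$. These matrices average to $I$. The coherence bound gives $K_j\preceq\beta I$ with $\beta=\mu d$. Let $\Phi_i$ be the product in Lemma 5 over worker $i$'s samples. Since $H\preceq I$,
$$H^{1/2}QH^{1/2}\preceq\theta I+\frac1{\lambda m}\sum_i\Phi_i^T\Phi_i.\tag{7}$$

Deal the samples one at a time to the first $\lceil m/2\rceil$ workers, filling one worker after another. The undealt pool is always a uniform subset of size at least $n/3$. Call it *bad* if its average of the $K_j$ has an eigenvalue below $1-1/(2\theta)$. By (T5), some pool is bad with probability at most $nd\,e^{-m/(24\theta)}\le n^{-2}$.

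Define $\Phi_i'$ like $\Phi_i$, but replace a factor by zero whenever it is drawn from a bad pool. We have $(I-K_j/\beta)^2\preceq I-K_j/\beta$. Conditionally on the earlier workers, it follows that
$$\mathbb E\,\Phi_i'^T\Phi_i'\preceq\Big(1-\frac{1-1/(2\theta)}\beta\Big)^sI\preceq2e^{-\theta}I.$$

Since $\|\Phi_i'\|\le1$, we have $\exp(\Phi_i'^T\Phi_i')\preceq I+2\Phi_i'^T\Phi_i'$. Applying the Golden–Thompson inequality to one worker at a time, as in [22], gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_{i\le\lceil m/2\rceil}\Phi_i'^T\Phi_i'\Big)\le d\exp(4me^{-\theta}).$$
So this sum has norm at most $4me^{-\theta}+3\log n\le4m\lambda$, except with probability $n^{-2}$.

The same argument applies to the last $\lceil m/2\rceil$ workers. Thus, with probability at least $1-4n^{-2}$, the right side of (7) is at most $(\theta+8)I\preceq9\theta I$. The round bound is the usual estimate for preconditioned CG. ∎

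**Proof of Corollary 3.** For large $d$, we have $M\le\kappa^5$, so $M^A\le\sqrt d$. Also, $\alpha\le1+\xi/2$. In part 1, these bounds give $\sqrt\kappa\,e^{-\alpha\theta}\ge\kappa^{3\xi/4}$, and Theorem 1 applies. In part 2, we have $\log n\le2\kappa$. Hence $m\ge96\theta\log n$ and $\lambda\kappa\le2$, and Theorem 2 applies. ∎

## B Proof of Lemma 5 (Damped Inverses)

Fix $g_0$, and let $g_j=(I-K_j/\beta)g_{j-1}$. Then $\|g_j\|^2\le\|g_{j-1}\|^2-g_{j-1}^TK_jg_{j-1}/\beta$. Summing over $j$ gives
$$\sum_jg_{j-1}^TK_jg_{j-1}\le\beta\|g_0\|^2.$$
For any $u$, two applications of Cauchy–Schwarz give
$$\begin{aligned}\langle u,g_0\rangle&=\langle u,g_s\rangle+\tfrac1\beta\textstyle\sum_ju^TK_jg_{j-1}\\&\le\|u\|\|g_s\|+\big(\tfrac s\beta u^T\bar Ku\big)^{1/2}\|g_0\|\\&\le\big(u^T(\bar K+\lambda I)u\big)^{1/2}\big(\tfrac s\beta\|g_0\|^2+\tfrac1\lambda\|\Phi g_0\|^2\big)^{1/2}.\end{aligned}$$
Take $u=(\bar K+\lambda I)^{-1}g_0$. ∎

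## C Proof of Lemma 6 (What One Worker Can Predict)

Write $U_j$ for $U_j(W)$. The generating function $\sum_jU_jx^j=(I-xW+x^2I)^{-1}$ shows that the derivative of $U_j$ in a direction $V$ is
$$\sum_{k+l=j-1}U_kVU_l .$$

Let $V$ be an independent copy of $W$, and let $V_P$ be obtained from $V$ by multiplying its upper right block by $P$ on the left and symmetrizing. For a fixed block matrix $E$, direct computation gives
$$\mathbb E[V_PEV]=\Theta_P(E)+\mathcal O(\|E\|/d),\qquad\Theta_P(E)=\tfrac1d\operatorname{diag}\big(\operatorname{tr}(E_{22})P,\ \operatorname{tr}(PE_{11})I\big).$$
The map $\Theta_P$ preserves the semidefinite order and does not increase norms. Also, $\Theta_I(I)=I$.

**(a)** By the derivative formula and the Poincaré inequality, $\frac1d\operatorname{tr}(EU_j)$ has variance $\lesssim d^{-2}$. The law of $Z$ is invariant under left and right rotations and under transposition. So $\mathbb EU_j=\beta_jI$ for scalars $\beta_j$, with $\beta_0=1$ and $\beta_1=0$.

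Integration by parts in $\mathbb E\operatorname{tr}(WU_j)$ gives
$$\beta_{j+1}+\beta_{j-1}=\sum_{k+l=j-1}\beta_k\beta_l+\mathcal O(1/d).$$
Thus $\beta_2=\mathcal O(1/d)$. For $j\ge2$,
$$\beta_{j+1}=\beta_{j-1}+\sum_{k+l=j-1,\ k,l\ge1}\beta_k\beta_l+\mathcal O(1/d).$$
Let $\omega\lesssim1/d$ bound all the error terms. Induction gives $|\beta_j|\le2j\omega$ for $j\ge1$, because the quadratic terms total at most $j(2j\omega)^2\le\omega$. This proves (a).

**(b)** Let $Z'$ be a conditionally independent copy of $Z$ given $PZ$, and let $U_j'=U_j(W')$. For fixed $\|E\|\le1$, put
$$\phi_j(E)=\tfrac1d\mathbb E\operatorname{tr}(EU_jU_j').$$
Integration by parts in the factor $W$ gives
$$\begin{aligned}\tfrac1d\mathbb E\operatorname{tr}(EWU_{j-1}U_j')={}&\sum_{k+l=j-2}\tfrac1d\mathbb E\operatorname{tr}\big(E\,\Theta_I(U_k)U_lU_j'\big)\\&+\sum_{k+l=j-1}\tfrac1d\mathbb E\operatorname{tr}\big(\Theta_P(U_l'E)\,U_{j-1}U_k'\big)+\mathcal O(1/d).\end{aligned}$$

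By (a) and Hölder's inequality, all terms are $\mathcal O(1/d)$ except $k=0$ in the first sum and $l=0$ in the second. Since $U_j=WU_{j-1}-U_{j-2}$, the first of these cancels in $\phi_j(E)$. This leaves
$$\phi_j(E)=\phi_{j-1}(\Theta_P(E))+\mathcal O(1/d).$$

Now $\Theta_P^2(I)\preceq(1-\delta)I$ and $|\phi_0(E)|\le2\|E\|$. Therefore
$$\tfrac1d\mathbb E\big\|\mathbb E[U_L\mid PZ]\big\|_F^2=\phi_L(I)\le2(1-\delta)^{(L-1)/2}+\mathcal O(1/d)\lesssim\epsilon^2.$$
Replacing $U_L$ by $\bar U_L$ preserves this bound. ∎

## D Proof of Lemma 7 (Structure)

Assume inductively that, for $t'<t$, worker $i$'s stage-$t'$ message is a function of $\Gamma_{t'}$ and $Y_i^0,\dots,Y_i^{t'}$. The referee's messages are functions of $Z$ and the board. The event that $\Gamma_t$ takes a given value is therefore the intersection of a condition on $Z$ with conditions
$$(Y_i^0,\dots,Y_i^{t-1})\in E_i,\qquad i=1,\dots,m.$$
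The set $E_i$ is determined by $\Gamma_{t-1}$ and worker $i$'s own stage-$(t-1)$ message. Part 1 follows.

The conditional law of $N_i^t$ used in stage $t$ is the standard law, reweighted by the probability of $E_i$ given $Y_i^{t-1}=Y_i^t+\tau N_i^t$. It depends only on $E_i$ and $Y_i^t$. Since $N_i^t=(Y_i^{t-1}-Y_i^t)/\tau$, both $N_i^t$ and $\tilde N_i^t$ are functions of $\Gamma_{t-1}$ and $Y_i^0,\dots,Y_i^t$. This closes the induction. The Frobenius bound in part 2 follows from (T2) and the size of the board.

The matrix $\tilde N_i^t$ is conditionally standard by construction. The matrices $Y_i^{t'}$ with $t'<t$ involve $N_i^t$ and $N_i^*$ only through their sum. Hence $N_i^*-N_i^t$ is independent of $(Z,\Gamma_t)$. This proves part 3.

Finally, the referee uses $W$ on $h$ at the start. In stage $t'$, it uses $W$ only on $q_{t'}$ and on $\Pi_{t'}'z_j$ for $j<L$. These vectors lie in $S_{t'+1}$, which proves part 4. ∎

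## E Proof of Lemma 8 (Unpredictability)

Let $F=\bar U_L(W_t)$. Decompose
$$v_t=\zeta+\tau^{-1}\sum_l\Pi_tP_l\Big(\tilde N_l^tp_t+(N_l^*-N_l^t)q_t\Big),\qquad\zeta=\Pi_t\Big(Z-\tau^{-1}\sum_lP_lN_l^*\Big)q_t .$$
It suffices to bound each of the $2m+1$ summands separately.

**The term $\zeta$.** Measure all the matrices $Y_l^{t'}$, then the products in Lemma 7(4), and then $W_t$. The outcomes determine $B$ and $F$. With coefficients frozen, $\zeta$ is uncorrelated with every measurement:

- with $Y_l^{t'}$, because the contributions of $Z$ and $N_l^*$ cancel;
- with $Zu$ for right $u\in S_t$, because $q_t\perp u$;
- with $Z^Tu$ for left $u\in S_t$, because $\Pi_tu=0$;
- with $W_t$, because $\Pi_t'q_t=0$.

By (T3), $\zeta$ is conditionally centered Gaussian with covariance $\|q_t\|^2\Pi_t(I+\Lambda)\Pi_t/d$. Hence
$$\mathbb E\|BF\zeta\|^2\lesssim\mathbb E\|B\|_F^2/d\lesssim\epsilon^2.$$

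**The terms of other workers.** Let $g$ be $\tilde N_l^tp_t$ or $(N_l^*-N_l^t)q_t$, and let $g'=\Pi_tP_lg$. Given $(Z,\Gamma_t)$, Lemma 7(3) shows that $g$ is centered Gaussian with covariance at most $2I/d$. If $l\ne i$, then $g$ is conditionally independent of $B$ by Lemma 7(1). Again,
$$\mathbb E\|BFg'\|^2\lesssim\mathbb E\|B\|_F^2/d\lesssim\epsilon^2.$$

**The terms of worker $i$.** Now let $l=i$, and condition on $\mathcal F=(P_iZ,\Gamma_t)$. By Lemma 7(1), the pair $(g,B)$ is conditionally independent of $Z$.

Apply (T2) to the conditional law of $(I-P_i)Z$. This gives a function $Z^\circ$ of $(Z,\Gamma_t)$ with $P_iZ^\circ=P_iZ$ and $\mathbb E\|Z-Z^\circ\|_F^2\lesssim\epsilon^2d$. Its law given $\mathcal F$ is the Gaussian law of $Z$ given $P_iZ$ alone.

Put $F^\circ=\bar U_L(W^\circ)$ and $\bar F=\mathbb E[\bar U_L(W)\mid P_iZ]=\mathbb E[F^\circ\mid\mathcal F]$. Split
$$F=(F-F^\circ)+(F^\circ-\bar F)+\bar F.$$

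The first and third matrices are functions of $(Z,\Gamma_t)$. Using $\|B\|\le6$, (T4), (2) and Lemma 6(b), we get
$$\mathbb E\|B(F-F^\circ)g'\|^2\lesssim\tfrac1d\mathbb E\|W_t-W^\circ\|_F^2\lesssim\epsilon^2,\qquad\mathbb E\|B\bar Fg'\|^2\lesssim\tfrac1d\mathbb E\|\bar F\|_F^2\lesssim\epsilon^2.$$

For the second matrix, condition also on $(g,B)$. This does not change the law of $Z^\circ$. Apply the Poincaré inequality to each coordinate of $BF^\circ g'$, using (T4). The result is
$$\mathbb E\|B(F^\circ-\bar F)g'\|^2\lesssim\tfrac1d\mathbb E\big[\|B\|_F^2\|g\|^2\big]\lesssim\epsilon^2.$$
The last step uses $\|B\|_F^2\le36d$ and $\mathbb E[\|g\|^2\mathbf 1\{\|g\|^2>8\}]\le e^{-\Omega(d)}$. ∎

## F Proof of Lemma 9 (Orthogonality)

Let $F$ be the compression of $\bar U_k(W_t)$ to the left vectors in $S_t^\perp$. On $\mathcal G$, the quantity of interest equals $\langle v_t,Fv_t\rangle$. By Lemma 6(a), (T4) and (2),
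$$\tfrac1d\operatorname{tr}F=\mathbf 1_{k=0}+\mathcal O(d^{-1/2})\quad\text{in }L^2.\tag{8}$$

Write $v_t=\zeta+\tilde\omega$, where now
$$\zeta=\Pi_t\Big(Z-\tau^{-1}\sum_lP_lN_l^t\Big)q_t,\qquad\tilde\omega=\tau^{-1}\Pi_t\sum_lP_l\tilde N_l^tp_t .$$
Define $\omega$ like $\tilde\omega$, with $N_l^t$ in place of $\tilde N_l^t$. We claim that, up to errors $\mathcal O(d^{-1/2})$ in $L^2$,
$$\langle\zeta,F\zeta\rangle=\frac{\|q_t\|^2}d\operatorname{tr}F(I+\Lambda),\qquad\langle\zeta,F\omega\rangle=-\frac{\|q_t\|^2}d\operatorname{tr}F\Lambda,\qquad\langle\tilde\omega,F\tilde\omega\rangle=\frac1d\operatorname{tr}F\Lambda.\tag{9}$$

For the first two identities, measure the $Y_l^{t'}$ with $t'<t$, the products in Lemma 7(4), and $W_t$. As in Appendix E, $\zeta$ is uncorrelated with these measurements. By (T3), $(\zeta,\omega)$ is conditionally Gaussian, $\zeta$ is centered, and
$$\operatorname{Cov}(\zeta)=\frac{\|q_t\|^2}d\Pi_t(I+\Lambda)\Pi_t,\qquad\operatorname{Cov}(\omega,\zeta)=-\frac{\langle p_t,q_t\rangle}d\Pi_t\Lambda\Pi_t,\qquad\operatorname{Cov}(\omega)\preceq\frac1d\Pi_t\Lambda\Pi_t .$$
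Since $\langle p_t,q_t\rangle=\|q_t\|^2$, the conditional means are as stated in (9). The conditional variances are $\lesssim(1+\|\bar\omega\|^2)/d$, where $\bar\omega$ is the conditional mean of $\omega$. Moreover, $\mathbb E\|\bar\omega\|^2\le\mathbb E\|\omega\|^2\lesssim1$.

For the third identity, condition on $(Z,\Gamma_t)$. By parts 1 and 3 of Lemma 7, the $\tilde N_l^t$ are independent standard matrices. So $\tilde\omega$ is centered Gaussian with covariance $\Pi_t\Lambda\Pi_t/d$, and the same computation applies.

Let $\chi_{t,k}$ be the sum of the absolute errors in (8) and (9). Since $1-\|q_t\|^2=a_t^2$,
$$\langle v_t,Fv_t\rangle=(1-a_t^2)\mathbf 1_{k=0}+\frac{a_t^2}d\operatorname{tr}F\Lambda+2\langle\zeta,F(\tilde\omega-\omega)\rangle+\mathcal O(\chi_{t,k}).$$
On $\mathcal G$, we have $\|\zeta\|\lesssim1$ and $\|\tilde\omega-\omega\|\lesssim\varrho_t$. The lemma follows. ∎

## References

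1. S. Wang, F. Roosta-Khorasani, P. Xu, M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. arXiv:1709.03528.
2. X. Li, S. Wang, Z. Zhang. Do subsampled Newton methods work for high-dimensional data? arXiv:1902.04952.
3. M. Dereziński, M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546.
4. C. Niu, Z. Liao, Z. Ling, M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.
5. N. Subedi, I. Snahoshchenko, P. Zhao. Finite-time Hessian sketching below the effective-dimension threshold. arXiv:2612.31865.
6. M. B. Cohen, R. Kyng, J. W. Pachocki, R. Peng, A. Rao. Preconditioning in expectation. arXiv:1401.6236.
7. T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
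8. Y. Zhang, L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.
9. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.
10. J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.
11. S. S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. arXiv:1906.05832.
12. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
13. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
14. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
15. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
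16. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
17. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
18. P. Biane, R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Related Fields*, 1998.
19. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
20. J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.
21. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 2003.
22. R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 2002.
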